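# On the Number of Iterations That Successive Linear-Quadratic Programming Needs to Find the Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive linear-quadratic programming predicts the active constraints with a linear program (LP) and then solves an equality-constrained quadratic program, each in its own trust region. We ask how many iterations pass before the prediction is right, assuming that the LPs are solved at extreme points. For the method of Byrd, Gould, Nocedal, and Waltz with a fixed exact penalty parameter, the number is finite if the iterates converge to a nondegenerate minimizer and the LP radius tends to zero. It is not bounded in terms of the problem size. For every polyhedral trust region in dimension $n\ge3$, there are strictly convex quadratic programs with one constraint and Hessian condition number at most $\kappa$ on which the method, with exact Hessians and an exact search, needs $\Omega(\kappa)$ iterations. For a box the bound is $\Omega(n\kappa)$.

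We then allow both radii to be chosen freely, for strictly convex quadratic programs with a box trust region and feasible iterates. For a single constraint that omits at least one variable, three iterations suffice if its hyperplane is a mirror of the box. Otherwise the worst case grows linearly with $\kappa$, whatever the radii. With $m$ simple bounds, suitable radii, steps, and tie-breaking give the solution in at most $1+mn3^m$ iterations, independently of $\kappa$.

## 1. Introduction

This paper concerns the speed with which successive linear-quadratic programming (SLQP) finds the active constraints of the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\ge0\ \ (i\in\mathcal I). \tag{1.1}
$$

The method of Byrd, Gould, Nocedal, and Waltz [4, 5] works with the penalty function

$$
\phi(x)=f(x)+\sigma v(x),\qquad v(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max(-c_i(x),0).
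$$

Linearizing $f$ and $c$ at $x$ gives a piecewise linear model $\ell(x,d)$ of $\phi(x+d)$. At the iterate $x_k$ we write

$$
\ell_k(d)=\ell(x_k,d),\qquad q_k(d)=\ell_k(d)+\tfrac12d^TB_kd .
$$

An iteration first solves the linear program (LP) of minimizing $\ell_k$ in a polyhedral trust region. The constraints active at its solution form the working set. They are then imposed in an equality-constrained quadratic program (EQP), which has a second, Euclidean, trust region. Global convergence is proved in [5], where finite identification of the active set is left open.

One LP and one EQP are meant as a cheaper substitute for an inequality-constrained quadratic program (QP). It is therefore natural to ask how many such pairs are needed to solve a single convex QP, and how much a good choice of the two radii can help. We have not seen this question posed.

A classical active-set method needs a number of iterations that is bounded in terms of the numbers of variables and constraints. SLQP does not. Consider

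$$
\text{minimize}\ \ x_1^2+x_1x_2+x_2^2-x_1-5x_2+\frac\kappa2\sum_{j=3}^nx_j^2\quad\text{subject to}\quad x_1\ge0, \tag{1.2}
$$

started at the origin with a box as the LP trust region. The solution is $(0,5/2,0,\dots,0)$, with multiplier $3/2$. Near the origin $\partial f/\partial x_1<0$, so the LP releases the bound. The EQP then aims at $(-1,3,0,\dots,0)$, and the bound cuts its step short. Only the LP step creates more room. That step points to a corner of the box, so it moves all the stiff variables and must itself be short. We shall see that this pattern lasts for $\Omega(n\kappa)$ iterations.

### 1.1. Results

The algorithm is stated in section 2. All results assume that the LPs are solved at extreme points.

In section 3 we prove finite identification at a nondegenerate limit, for a fixed exact penalty parameter and bounded $B_k$. The only condition added to the radius rules of [5] is that the LP radius tend to zero.

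In section 4 we show that no polyhedral trust region avoids the behavior seen in (1.2). The lower bound holds for exact Hessians and all radius updates permitted in [5], provided that the search between the two steps is exact or $\sigma$ is large.

In section 5 we keep the iterates feasible, use a box, and let both radii be arbitrary. For most constraints this does not help. For example, projecting a point onto the half-space $x_1+2x_2\ge0$ in $\mathbb R^n$ can take $\Omega(n)$ iterations. For simple bounds, however, the second trust region can remove all dependence on conditioning. To do so it must be allowed to shrink even when the model is exact.

### 1.2. Existing results on identification

Fletcher and Sainz de la Maza [6] proved identification for their SLQP method, which has one trust region. Oberlin and Wright [12] analyzed the LP prediction at a given point near a solution, under conditions on the radius that Lewis and Wright [8] note are hard to verify. Our Theorem 3.3 concerns the radii that the two-region algorithm actually generates. Its last step, from a vanishing slope to identification, follows Burke and Moré [3]. Nutini, Schmidt, and Hare [11] give upper bounds on the identification time of the proximal gradient method, which has no second-order phase.

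Jamming of feasible-direction methods is classical [13]. Bertsekas [1] showed that scaling the gradient by a nondiagonal matrix can interact badly with bounds. Methods for bound constraints counter such effects with projected searches [9, 10]. We know of no earlier lower bound for SLQP with exact Hessians, or of one that holds for every choice of the radii. Theorem 5.3 uses the idea of following the solution path of a parametric QP, as in [2].

## 2. The SLQP iteration

Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_{\rm LP}$ a polyhedral norm, with dual norm $\|\cdot\|_*$. Fix $\gamma$ such that $\|d\|\le\gamma\|d\|_{\rm LP}$ for all $d$. The following is Algorithm 2.1 of [5], with the quadratic phase of [4] written out.

**Algorithm 2.1.** The data are $x_0$, positive radii $\Delta_0$ and $\Delta_0^{\rm LP}$, and constants $\eta,\tau\in(0,1)$, $0<\rho_u\le\rho_s<1$, $0<\gamma_1\le\gamma_2<1$, and $\gamma_3>0$. Iteration $k$ consists of five steps.

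1. *Linear phase.* Let $d_k^{\rm LP}$ be an extreme point of the set of minimizers of $\ell_k$ over $\|d\|_{\rm LP}\le\Delta_k^{\rm LP}$. Let $\mathcal W_k$ be the set of constraints whose linearizations vanish at $d_k^{\rm LP}$.

2. *Cauchy step.* Set $d_k^{\rm C}=\alpha_kd_k^{\rm LP}$, where $\alpha_k$ is the largest of the numbers $\tau^i\min(1,\Delta_k/\|d_k^{\rm LP}\|)$, $i=0,1,\dots$, for which
$$
\phi(x_k)-q_k(d_k^{\rm C})\ge\eta\,[\phi(x_k)-\ell_k(d_k^{\rm C})]. \tag{2.1}
$$

3. *Quadratic phase.* Let $d_k^{\rm E}$ minimize $\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to $\|d\|\le\Delta_k$, with the linearized constraints in $\mathcal W_k$ held at zero. Constraints violated at $d_k^{\rm LP}$ add their penalty gradients to $\nabla f(x_k)$.

4. *Trial step.* Choose $d_k\in\operatorname{conv}\{0,d_k^{\rm C},d_k^{\rm E}\}$ with $q_k(d_k)\le q_k(d_k^{\rm C})$.

5. *Updates.* Let $\rho_k=[\phi(x_k)-\phi(x_k+d_k)]/[\phi(x_k)-q_k(d_k)]$.
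   - If $\rho_k\ge\rho_s$, take $\Delta_{k+1}\ge\Delta_k$. Otherwise take $\Delta_{k+1}\in[\gamma_1\|d_k\|,\gamma_2\Delta_k]$.
   - If $\rho_k\ge\rho_u$, accept $x_{k+1}=x_k+d_k$ and take $\Delta_{k+1}^{\rm LP}\ge\|d_k^{\rm C}\|_{\rm LP}$, with $\Delta_{k+1}^{\rm LP}\le\Delta_k^{\rm LP}$ if $\alpha_k<1$.
   - If $\rho_k<\rho_u$, keep $x_{k+1}=x_k$ and take $\Delta_{k+1}^{\rm LP}\in[\min(\gamma_3\|d_k\|_{\rm LP},\Delta_k^{\rm LP}),\Delta_k^{\rm LP}]$.

The extreme point in step 1 models a simplex solver. The working sets that occur in our proofs are all linearly independent.

A *standard run* is any sequence generated by Algorithm 2.1 with a fixed finite $\sigma$. For linearly constrained problems we also consider *free runs*. These start from a feasible point and use $\sigma=\infty$, so that the LP steps and the iterates are feasible. They replace step 5 by $x_{k+1}=x_k+d_k$ and allow any positive radii, even radii chosen with knowledge of the solution.

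## 3. Finite identification for a fixed penalty function

This section concerns standard runs. Step 3 plays no part in it, and $d_k$ may be any vector with $\|d_k\|\le\Delta_k$ and $q_k(d_k)\le q_k(d_k^{\rm C})$. We make three assumptions.

**P1.** The functions $f$ and $c_i$ are twice continuously differentiable with Lipschitz gradients, and $\{B_k\}$ is bounded.

**P2.** The iterates converge to a KKT point $x_*$ with multiplier $y_*$, and $x_k\ne x_*$ for all $k$. At $x_*$ the active gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold. Moreover $\sigma>\|y_*\|_\infty$.

**P3.** $\Delta_k^{\rm LP}\to0$.

Some restriction like P3 is needed, because a long LP step can end on constraints that are inactive at $x_*$. Proposition 3.4 gives an update that ensures it.

Throughout this section $k$ is large, and $\epsilon$ and $C$ denote positive constants, independent of $k$, that may change from line to line. Let $\mathcal A$ be the active set at $x_*$, and put

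$$
e_k=\|x_k-x_*\|,\qquad r_k=\sum_{i\in\mathcal A}|c_i(x_k)|,\qquad E_k=\phi(x_k)-\phi(x_*).
$$

Under P2, $x_*$ is a strict local minimizer of $\phi$ [7]. Hence $E_k$ is positive, nonincreasing, and tends to zero. By P1,

$$
|\phi(x_k+d)-\ell_k(d)|+|\phi(x_k+d)-q_k(d)|\le C\|d\|^2. \tag{3.1}
$$

Let $\Psi(x,\Delta)=\phi(x)-\min\{\ell(x,d):\|d\|_{\rm LP}\le\Delta\}$. The analysis in [5] uses this quantity at the fixed radius one. We use instead the slope seen by the LP that is actually solved,

$$
\chi_k=\Psi(x_k,\Delta_k^{\rm LP})/\Delta_k^{\rm LP}.
$$

With $L(x,y)=f(x)-y^Tc(x)$ and $Y=[-\sigma,\sigma]^{\mathcal E}\times[0,\sigma]^{\mathcal I}$, we have $\phi(x)=\max_{y\in Y}L(x,y)$. LP duality gives a multiplier $y_k\in Y$ with

$$
\Delta_k^{\rm LP}\chi_k=[\phi(x_k)-L(x_k,y_k)]+\Delta_k^{\rm LP}\|\nabla_xL(x_k,y_k)\|_*. \tag{3.2}
$$

By P3, the linearized constraints outside $\mathcal A$ are positive throughout the LP trust region. Thus $\mathcal W_k\subseteq\mathcal A$, and $y_k$ vanishes outside $\mathcal A$.

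For $i\in\mathcal A$, the entry $(y_*)_i$ lies in the interior of its interval in $Y$. It follows that

$$
\phi(x_k)-L(x_k,y)\ge\epsilon r_k\quad\text{for all }y\in Y\text{ near }y_*. \tag{3.3}
$$

Since $L(x_k,y_*)=\phi(x_*)+O(e_k^2)$, we also have

$$
\epsilon r_k-Ce_k^2\le E_k\le C(r_k+e_k^2). \tag{3.4}
$$

We first compare the slope with the remaining error.

**Lemma 3.1.** *Under* P1–P3, $\chi_k/E_k\to\infty$.

*Proof.* Otherwise $\chi_k=O(E_k)$ along a subsequence. On it, (3.2) gives $\nabla_xL(x_k,y_k)=O(E_k)$, so $y_k\to y_*$ by linear independence. Then (3.2), (3.3), and P3 give $r_k=O(\Delta_k^{\rm LP}E_k)=o(E_k)$.

By P2, the map $(x,y_{\mathcal A})\mapsto(\nabla_xL,c_{\mathcal A})$ has a nonsingular Jacobian at the solution. Therefore

$$
e_k\le C(\|\nabla_xL(x_k,y_k)\|+r_k)=O(E_k).
$$

Now (3.4) gives $E_k=o(E_k)$, a contradiction. □

The next lemma shows that neither radius can fall to the level of the error. Case 1 of its proof adapts [5, Lemma 3.6].

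**Lemma 3.2.** *Let $\mu_k=\min(\Delta_k/\gamma,\Delta_k^{\rm LP})$. Under* P1–P3, $\mu_k/E_k\to\infty$.

*Proof.* Put

$$
t_k=\|d_k^{\rm C}\|_{\rm LP},\qquad \pi_k=\Psi(x_k,\Delta_k^{\rm LP})/\|d_k^{\rm LP}\|_{\rm LP}\ge\chi_k.
$$

By convexity, a trial Cauchy step of length $t$ reduces $\ell_k$ by at least $t\pi_k$. Its quadratic term is at most $Ct^2$, so it satisfies (2.1) whenever $t\le\epsilon\pi_k$. Hence

$$
t_k\ge\min\big(\|d_k^{\rm LP}\|_{\rm LP},\ \Delta_k/\gamma,\ \epsilon\pi_k\big),\qquad \phi(x_k)-q_k(d_k)\ge\eta t_k\pi_k. \tag{3.5}
$$

If $\rho_k<\rho_s$, then (3.1) gives $C\|d_k\|^2\ge(1-\rho_s)\eta t_k\pi_k$. By step 5, a radius that is reduced at iteration $k$ therefore satisfies the corresponding bound in

$$
\frac{\Delta_{k+1}}\gamma\ge\epsilon\sqrt{t_k\pi_k},\qquad
\Delta_{k+1}^{\rm LP}\ge\begin{cases}\epsilon\sqrt{t_k\pi_k}&\text{if the step is rejected,}\\ t_k&\text{if it is accepted.}\end{cases} \tag{3.6}
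$$

*Case 1: $\|d_k^{\rm LP}\|_{\rm LP}=\Delta_k^{\rm LP}$.* Since $\epsilon\sqrt{t_k\pi_k}\ge\min(t_k,\epsilon^2\pi_k)$, the bounds (3.5) and (3.6) give

$$
\mu_{k+1}\ge\min(\mu_k,\epsilon\chi_k).
$$

*Case 2: $\|d_k^{\rm LP}\|_{\rm LP}<\Delta_k^{\rm LP}$.* If $|\mathcal W_k|<n$, then $\ell_k$ is affine, and hence constant, on a short segment centered at $d_k^{\rm LP}$. This is impossible at an extreme point. Thus $\mathcal W_k=\mathcal A$ has $n$ elements, and $d_k^{\rm LP}$ is the Newton step for $c_{\mathcal A}(x)=0$. By (3.4), the quantities $e_k$, $r_k$, $E_k$, and $\|d_k^{\rm LP}\|$ then agree up to constant factors.

The step $d_k^{\rm LP}$ minimizes $\ell_k$ over all of $\mathbb R^n$, so

$$
\ell_k(d_k^{\rm LP})\le\ell_k(x_*-x_k)\le\phi(x_*)+CE_k^2. \tag{3.7}
$$

Consequently $\pi_k\ge\epsilon$, the first trial in step 2 succeeds, and $t_k\ge\min(\mu_k,\epsilon E_k)$. Because $\mu_k\to0$, the square-root bounds in (3.6) are at least $\min(\mu_k,\epsilon\sqrt{E_k})$.

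It remains to bound $t_k$ when the step is accepted. If $\alpha_k<1$, then $t_k\ge\Delta_k/\gamma\ge\mu_k$. Suppose that $\alpha_k=1$. Since $|\mathcal A|=n$, (3.4) also gives $e_{k+1}\le CE_{k+1}$, so $\|d_k\|\le e_k+e_{k+1}\le CE_k$. By (3.1), the inequality $q_k(d_k)\le q_k(d_k^{\rm LP})$, and (3.7), we obtain $E_{k+1}\le CE_k^2$. Hence $t_k\ge\epsilon\sqrt{E_{k+1}}$. In Case 2, therefore,

$$
\mu_{k+1}\ge\min(\mu_k,\epsilon\sqrt{E_{k+1}}).
$$

Now fix $M>0$. By the two cases and Lemma 3.1, there is $k_0$ such that $\mu_{k+1}\ge\min(\mu_k,ME_{k+1})$ for $k\ge k_0$. Since $E_k$ is nonincreasing, induction gives $\mu_k\ge\min(\mu_{k_0},ME_k)$. The right side equals $ME_k$ for large $k$. □

These two lemmas give the identification result.

**Theorem 3.3.** *Under* P1–P3, *we have $\chi_k\to0$, $y_k\to y_*$, and $\mathcal W_k=\mathcal A$ for all large $k$.*

*Proof.* Local minimality gives $\phi(x_k+d_k^{\rm LP})\ge\phi(x_*)$. By (3.1) and Lemma 3.2,

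$$
\chi_k\le E_k/\Delta_k^{\rm LP}+C\Delta_k^{\rm LP}\to0.
$$

Then (3.2) and linear independence give $y_k\to y_*$. For $i\in\mathcal A$, the entry $(y_k)_i$ is thus eventually in the interior of its interval. Complementary slackness in the LP then gives $i\in\mathcal W_k$. □

Assumption P3 can be enforced by tying the LP radius to the step length, in the manner of [4].

**Proposition 3.4.** *Assume* P1 *and* P2, *and let the $B_k$ be uniformly positive definite on the null space of the active gradients at $x_*$. Suppose that, for some $0<\gamma_4<1\le\gamma_5$, every accepted step satisfies*

$$
\Delta_{k+1}^{\rm LP}\le\max\big(\gamma_4\Delta_k^{\rm LP},\ \gamma_5\|d_k\|_{\rm LP},\ \gamma_5\|d_k^{\rm C}\|_{\rm LP}\big).
$$

*Then* P3 *holds.*

*Proof.* Infinitely many steps are accepted, and their lengths tend to zero. Rejected steps do not increase the LP radius. It therefore suffices to prove that $d_k^{\rm C}\to0$.

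Suppose that $\|d_k^{\rm C}\|_{\rm LP}\ge\delta>0$ along a subsequence, and let $u_k=\delta d_k^{\rm C}/\|d_k^{\rm C}\|_{\rm LP}$. Convexity and (2.1) give

$$
\ell_k(u_k)\le\phi(x_k),\qquad \tfrac12u_k^TB_ku_k\le\Psi(x_k,\delta)\to0 .
$$

As in (3.3), $\ell(x_*,u)\ge\phi(x_*)+\epsilon\sum_{i\in\mathcal A}|\nabla c_i(x_*)^Tu|$ for all $u$. The first inequality therefore places every limit point of $\{u_k\}$ in the null space. The second then contradicts uniform positive definiteness. □

## 4. Lower bounds for convex quadratic programs

From now on $f$ is a strictly convex quadratic with Hessian $B$, the constraints are linear, and $B_k=B$. Then $q_k(d)=\phi(x_k+d)$. In a standard run, every step is accepted and $\Delta_k$ never decreases.

### 4.1. A jamming lemma

In coordinates $x=(w,z)$, consider

$$
\text{minimize}\ \ \psi(w)+\frac\kappa2\|z\|^2\quad\text{subject to}\quad a^Tw\ge0,\qquad \psi(w)=\tfrac12(w-\hat w)^TH(w-\hat w), \tag{4.1}
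$$

where $H$ is positive definite and $a^T\hat w<0$. The unconstrained minimizer is $\hat x=(\hat w,0)$. The solution is $(w_*,0)$, with value $f_*$, and the constraint is active there with a positive multiplier.

We start at $x_0=0$ and put $D=f(x_0)$. Iteration $k$ is called *jammed* if

$$
\mathcal W_k=\emptyset\qquad\text{and}\qquad\phi(x_k)-f_*\ge\tfrac12(f(x_0)-f_*).
$$

The following hypothesis says that the LP always leaves the constraint and always moves the stiff variables.

**J.** There are positive numbers $\varrho,\omega,R,N$ such that, whenever $\|w\|\le\varrho$, every vertex $s=(s_w,s_z)$ of the LP unit ball that minimizes $\nabla f(w,z)^Ts$ satisfies

$$
a^Ts_w\ge\omega,\qquad\|s_w\|\le R,\qquad\|s_z\|^2\ge N .
$$

At the origin such a vertex is a feasible descent direction, so $f_*<D$. We reduce $\varrho$ so that $\psi(w)-f_*\ge\frac12(D-f_*)$ for $\|w\|\le\varrho$, and define

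$$
\delta=\frac{\varrho\,|a^T\hat w|}{2\|\hat w\|},\qquad R'=R\Big(1+\frac{\|a\|\|\hat w\|}{|a^T\hat w|}\Big),\qquad\epsilon_0=\frac{\varrho^2}{8DR'^2}.
$$

Multiplying $\hat w$ and $\varrho$ by a common positive factor preserves J and leaves $\epsilon_0$ unchanged.

**Lemma 4.1.** *Assume* J, *and let $k\le\epsilon_0\eta N\kappa$. Suppose that a standard or free run on* (4.1) *has the following properties.*

(a) *For $j\le k$, we have $v(x_j)\le\delta$ and $v(x_j)<\omega\Delta_j^{\rm LP}$.*

(b) *For $j<k$, if $x_j+d_j^{\rm LP}$ is strictly feasible, then the $w$-part of $d_j^{\rm E}$ lies on the segment from $0$ to $\hat w-w_j$.*

*Then for all $j\le k$, iteration $j$ is jammed, $\|w_j\|\le\varrho$, and $d_j^{\rm LP}=\Delta_j^{\rm LP}s_j$ for a vertex $s_j$ as in* J.

*Proof.* Suppose first that $\|w_j\|\le\varrho$. By J and (a), all minimizers of $\nabla f(x_j)^Td$ over the LP trust region lead to strictly feasible points. They are therefore exactly the LP solutions. Hence $d_j^{\rm LP}=\Delta_j^{\rm LP}s_j$, and iteration $j$ is jammed.

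Write $d_j^{\rm C}=t_js_j$. Both sides of (2.1) are nonnegative, so the linear decrease is at least $\frac12t_j^2s_j^TBs_j$. Using (2.1) again, together with step 4, we obtain

$$
\phi(x_j)-\phi(x_{j+1})\ge\tfrac12\eta N\kappa\,t_j^2. \tag{4.2}
$$

We now prove that $\|w_i\|\le\varrho$ for $i\le k$ by induction. Assume this for all $j<i$. Since $\phi\ge0$, inequality (4.2) and the Cauchy–Schwarz inequality give

$$
T:=\sum_{j<i}t_j\le\Big(\frac{2iD}{\eta N\kappa}\Big)^{1/2}\le\frac{\varrho}{2R'} .
$$

By (b) and step 4,

$$
w_{j+1}=(1-\beta_j)w_j+\beta_j\hat w+\beta_j't_j(s_j)_w\qquad\text{with }\beta_j,\beta_j'\in[0,1].
$$

Thus $w_i=\theta\hat w+u$, where $\theta\ge0$ and $\|u\|\le RT$. From $a^Tw_i\ge-\delta$ we get $\theta|a^T\hat w|\le\|a\|RT+\delta$. Hence $\|w_i\|\le R'T+\varrho/2\le\varrho$. □

For the box, with $w\in\mathbb R^p$ and $n>p$, hypothesis J holds whenever

$$
H\hat w\ \text{has no zero entry}\qquad\text{and}\qquad a^T\operatorname{sign}(H\hat w)>0. \tag{4.3}
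$$

Indeed, for small $w$ we have $s_w=\operatorname{sign}(H\hat w)$, and every entry of $s_z$ is $\pm1$. We may take $R=\sqrt p$ and $N=n-p$, and $\epsilon_0$ does not depend on $n$ or $\kappa$.

### 4.2. Arbitrary polyhedral trust regions

For a general polytope, an edge takes the place of the product structure of the box.

**Lemma 4.2.** *For every polyhedral norm on $\mathbb R^n$, $n\ge3$, there are linear coordinates $(w,z)\in\mathbb R^{n-1}\times\mathbb R$ and data $H,\hat w,a$ for which* (4.1) *satisfies* J, *with constants independent of $\kappa$.*

*Proof.* Let $P$ be the unit ball and $[\bar d-h,\bar d+h]$ one of its edges. The vectors $u$ for which $u^Td$ is maximized over $P$ exactly on this edge form a nonempty open subset of $h^\perp$. Choose one that is orthogonal to no vertex of $P$ except those parallel to $h$, of which there are at most two. Scale it so that $u^T\bar d=1$.

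Use the coordinates $x=w+z\bar d$, with $w\in u^\perp$. Then $|z|\le1$ on $P$, and $P$ contains the four points $(\pm h,\pm1)$.

The section $Q=P\cap u^\perp$ is a symmetric polytope of dimension at least two, so it has at least four vertices. One of them, $\bar w$, is not a vertex of $P$. Choose $b\in u^\perp$ with $b^Th\ne0$ such that $\bar w$ is the unique maximizer of $b^Tw$ over $Q$. Both properties hold for every $b'\in u^\perp$ near $b$.

Let $\alpha$ be any real number, and let a vertex $s$ maximize $b'^Ts_w+\alpha s_z$ over $P$. Comparison with the points $(\pm h,\pm1)$ gives

$$
b'^Ts_w+\alpha s_z\ge|b'^Th|+|\alpha|,\qquad\text{so}\qquad b'^Ts_w\ge|b'^Th|.
$$

Moreover $s_z\ne0$, since otherwise $s$ would equal $\bar w$. As $P$ has finitely many vertices, $s_z^2\ge N$ and $\|s_w\|\le R$ for some positive $N$ and $R$.

Choose $a\in u^\perp$ linearly independent of $b$, and so close to $b$ that $a^Ts_w\ge\frac12|b^Th|$ for all these vertices when $b'$ is close enough to $b$. Choose $\hat w$ with $b^T\hat w>0>a^T\hat w$. Because $b^T\hat w>0$, there is a positive definite $H$ with $H\hat w=b$. Taking $b'=b-Hw$ and $\alpha=-\kappa z$ gives J for small $\varrho$. □

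We can now bound the identification time of the algorithm from below. We say that the search is *exact* if $d_k$ minimizes $q_k$ on the segment from $d_k^{\rm C}$ to $d_k^{\rm E}$.

**Theorem 4.3.** *For every polyhedral norm on $\mathbb R^n$, $n\ge3$, there is $\epsilon_1>0$ with the following property. Fix $\sigma$, the initial radii, and the constants of Algorithm* 2.1, *and let $\kappa\ge1/\epsilon_1$. Then there is a strictly convex QP with Hessian condition number at most $\kappa$, one linear inequality with multiplier in $(0,\sigma)$, and a feasible starting point, such that every standard run with exact search is jammed for all*

$$
k\le\epsilon_1\eta\kappa .
$$

*For the box, the constraint can be a simple bound, and the run is jammed for all $k\le\epsilon_1\eta n\kappa$, with an absolute constant $\epsilon_1$.*

*On the same problems, the conclusions hold for every choice of $d_k$ in step* 4 *once $\sigma$ exceeds a threshold that depends on the problem and the other parameters.*

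*Proof.* For a general norm, use Lemma 4.2. The condition number in the original coordinates is at most a constant times the stiffness parameter in (4.1), so we divide that parameter by the constant.

For the box, take

$$
H=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\hat w=(-1,3)^T,\qquad a=(1,0)^T.
$$

This is problem (1.2), up to an additive constant. It satisfies (4.3), has $N=n-2\ge n/3$, and has condition number $\kappa$ when $\kappa\ge3$.

In both cases, scale $\hat w$ down until

$$
\Delta_0^2\ge2D/\lambda_{\min}(B)\qquad\text{and}\qquad\sigma>2D/|a^T\hat w|. \tag{4.4}
$$

This does not change $\epsilon_0$. The multiplier is $|a^T\hat w|/(a^TH^{-1}a)$. By the Cauchy–Schwarz inequality it is at most $2D/|a^T\hat w|<\sigma$.

Since $f(x_j)\le D$, we have $\|x_j-\hat x\|\le\Delta_0\le\Delta_j$. Hence $d_j^{\rm E}=\hat x-x_j$ whenever the LP step is strictly feasible, and property (b) of Lemma 4.1 holds. We verify (a) by induction, using that lemma for the earlier iterations.

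Suppose that the search is exact and $x_j$ is feasible. The point $x^{\rm C}=x_j+d_j^{\rm C}$ is feasible, and $f(x^{\rm C})\le D$. Along $x^{\rm C}+t(\hat x-x^{\rm C})$, $t\in[0,1]$, the objective equals $(1-t)^2f(x^{\rm C})$, so its derivative is at least $-2D$. On the infeasible part of this segment the penalty term has derivative at least $\sigma|a^T\hat w|>2D$. Thus $x_{j+1}$ is feasible, and (a) holds.

For arbitrary steps, note that $\hat w$ lies outside the ball $\|w\|\le\varrho$, so $\|\nabla f\|_*$ is bounded away from zero there. The violation does not increase along $s_j$. A trial step $ts_j$ therefore satisfies (2.1) whenever

$$
t\le2(1-\eta)\|\nabla f(x_j)\|_*/s_j^TBs_j.
$$

It follows that $t_j\ge\min(\Delta_j^{\rm LP},\underline t)$, where $\underline t>0$ is independent of $j$ and $\sigma$. By step 5, all the LP radii are at least $\min(\Delta_0^{\rm LP},\underline t)$. Since $v(x_j)\le D/\sigma$, property (a) holds for large $\sigma$. □

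For (1.2) as written, the conditions (4.4) read $\Delta_0\ge\sqrt{14}$ and $\sigma>14$. With $n=3$ and $\kappa$ a power of two, the number of iterations is thus exponential in the length of the input.

## 5. Arbitrary radii

The proof of Theorem 4.3 uses the fact that the second trust region never shrinks. We now remove that restriction. Throughout this section the LP trust region is a box, all runs are free, and $\kappa$ is the condition number of $B$.

We begin with a standard steepest-descent estimate, which shows what the linear phase achieves by itself.

**Lemma 5.1.** *For any linear constraints, the radii can be chosen so that every iteration multiplies $f(x_k)-f_*$ by at most $1-\eta(1-\eta)/(n\kappa)$, even if $d_k=d_k^{\rm C}$.*

*Proof.* Let $E=f(x_k)-f_*$, $e=\|x_k-x_*\|$, and $t=(1-\eta)/(n\kappa)$. Take $\Delta_k^{\rm LP}=te$ and $\Delta_k=\sqrt n\,te$. The step $t(x_*-x_k)$ is feasible for the LP, so the linear decrease is at least $tE$. Since $E\ge\frac12\lambda_{\min}(B)e^2$, the quadratic term at $d_k^{\rm LP}$ is at most $n\kappa t^2E=(1-\eta)tE$. Hence $\alpha_k=1$, and $f$ decreases by at least $\eta tE$. □

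### 5.1. One constraint

Call the constraint $a^Tx\ge\beta$ a *mirror constraint* if reflection in $a^\perp$ maps the box to itself. Equivalently, $a$ has one nonzero entry, or two nonzero entries of equal magnitude.

**Theorem 5.2.** *Consider the single constraint $a^Tx\ge\beta$, where $a$ has $p$ nonzero entries and $1\le p<n$.*

(i) *If it is a mirror constraint, then for every strictly convex quadratic and every feasible starting point, some free run reaches the solution in at most three iterations. This holds whichever extreme points the LPs return.*

(ii) *Otherwise there is $\epsilon_a>0$, depending only on the nonzero entries of $a$, with the following property. For every $\kappa\ge1$ there are a quadratic with diagonal Hessian of condition number $\kappa$, for which the constraint has a positive multiplier, and a feasible starting point, such that every free run is jammed for all*

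$$
k\le\epsilon_a\eta(n-p)\kappa .
$$

*Proof.* By translation we may assume that $\beta=0$.

(i) Suppose that $a^Tx=0$ and that $g=\nabla f(x)$ satisfies $a^Tg>0$. If a step $d$ in the box has $a^Td>0$, then the midpoint of $d$ and its reflection lies in the box and is feasible. Its linear objective is

$$
g^Td-(a^Tg)(a^Td)/\|a\|^2<g^Td.
$$

At such a point, therefore, every LP solution makes the constraint active.

Let $\hat x$ be the unconstrained minimizer, and first let $x_0$ be strictly feasible. A small LP radius gives an empty working set. If $\hat x$ is feasible, one iteration with a large EQP radius reaches it.

If $\hat x$ is infeasible, consider the EQP steps $d(\nu)=-(B+\nu I)^{-1}\nabla f(x_0)$, $\nu\ge0$. By continuity, $x_1=x_0+d(\nu)$ lies on the hyperplane for some $\nu>0$. Take $\Delta_0=\|d(\nu)\|$. Since $f(x_1)<f(x_0)$, step 4 permits this step when the LP radius is small. Now $\nabla f(x_1)=-\nu d(\nu)$, so $a^T\nabla f(x_1)>0$. The next working set contains the constraint, and a large EQP radius gives the solution.

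Next let $x_0$ lie on the hyperplane. If $\mathcal W_0=\emptyset$, the Cauchy step leads to a strictly feasible point, and two more iterations suffice. Otherwise use a large EQP radius to reach the minimizer on the hyperplane. If that point is not optimal, its gradient is a negative multiple of $a$ and $\hat x$ is feasible. The next LP then releases the constraint, and the EQP reaches $\hat x$.

(ii) Let $w$ consist of the $p$ variables that occur in the constraint, and take $H=I$ in (4.1). Let $a_i$ be a nonzero entry of least magnitude, and put $S=\sum_{j\ne i}|a_j|$. Since the constraint is not a mirror constraint, $|a_i|<S$. Define

$$
\hat w_j=\operatorname{sign}(a_j)\quad(j\ne i),\qquad\hat w_i=-2S/a_i .
$$

Then $a^T\hat w=-S<0$ and $a^T\operatorname{sign}(\hat w)=S-|a_i|>0$, so (4.3) holds.

Property (a) of Lemma 4.1 holds because the iterates are feasible. With an empty working set and any radius, the EQP step is $-(B+\nu I)^{-1}\nabla f(x_j)$ for some $\nu\ge0$. Its $w$-part is $(\hat w-w_j)/(1+\nu)$, which gives (b). The result follows from Lemma 4.1. □

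For fixed $\eta$ and a fixed constraint of the second kind, Lemma 5.1 and Theorem 5.2 match. With the best possible radii, halving the error takes $\Theta(n\kappa)$ iterations in the worst case, with or without the quadratic phase.

### 5.2. Simple bounds

For bounds, the second radius can serve as a homotopy parameter. A damped EQP step moves exactly from one point of a regularization path to another, and the LP supplies the working set that the path needs.

**Theorem 5.3.** *Consider a strictly convex QP over $X=\{x:l\le x\le u\}$, where $l<u$ and $m$ of the bounds are finite. From every feasible point, there is a choice of radii, steps, and extreme LP solutions for which a free run reaches the solution in at most $1+mn3^m$ iterations.*

*Proof.* For a center $\bar x\in X$ and $\nu\ge0$, let

$$
y(\bar x,\nu)=\arg\min_{y\in X}\ f(y)+\frac\nu2\|y-\bar x\|^2,\qquad y(\bar x,\infty)=\bar x .
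$$

This path is continuous on $[0,\infty]$, and $y(\bar x,0)=x_*$.

Fix a set $\mathcal W$ of bounds, and let $F$ be the set of variables that it leaves free. The set $\mathcal W$ is exactly the active set at $y(\bar x,\nu)$ if and only if the minimizer with $\mathcal W$ held active has positive slacks in the other bounds and nonnegative multipliers on $\mathcal W$. These are at most $m$ sign conditions on rational functions of $\nu$. Their denominator $\det(B_{FF}+\nu I)$ is positive, and their numerators have degree at most $n$. The active set can change only at roots of numerators that are not identically zero.

We construct the run so that, at each iteration,

$$
x_k=y(\bar x_k,\nu_k),\qquad(\bar x_k)_i=(x_k)_i\ \text{ whenever }(x_k)_i\text{ is at a bound}. \tag{5.1}
$$

Initially $\bar x_0=x_0$ and $\nu_0=\infty$. Suppose that (5.1) holds and $x_k\ne x_*$. Let $\nu_{k+1}\in[0,\nu_k)$ be the least number such that $y(\bar x_k,\nu)$ has a constant active set $\mathcal W$ for $\nu_{k+1}<\nu<\nu_k$. Put $x_{k+1}=y(\bar x_k,\nu_{k+1})$ and $g=\nabla f(x_k)$. By continuity, the bounds in $\mathcal W$ are active at both $x_k$ and $x_{k+1}$.

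*The LP can return $\mathcal W$.* Consider a variable with $(x_k)_i=l_i$; upper bounds are symmetric. By (5.1), $(\bar x_k)_i=l_i$. If this bound is in $\mathcal W$, then $\partial_if(y)\ge0$ on the open piece of the path, so $g_i\ge0$. If it is not, then $\partial_if(y)=\nu(l_i-y_i)<0$ there, so $g_i\le0$.

The LP is separable. For every sufficiently small radius it therefore has an extreme solution whose active set is exactly $\mathcal W$.

*The EQP leads to $x_{k+1}$.* Let $d=x_{k+1}-x_k$. When $\nu_k$ is finite, the optimality conditions at the two ends of the piece are

$$
g_F+\nu_k(x_k-\bar x_k)_F=0,\qquad g_F+B_{FF}d_F+\nu_{k+1}(x_k+d-\bar x_k)_F=0.
$$

Eliminating the center gives

$$
d_F=-\Big(1-\frac{\nu_{k+1}}{\nu_k}\Big)(B_{FF}+\nu_{k+1}I)^{-1}g_F. \tag{5.2}
$$

This also holds for $\nu_0=\infty$, since $\bar x_0=x_0$. With $\Delta_k=\|(B_{FF}+\nu_{k+1}I)^{-1}g_F\|$, equation (5.2) says that $d=(1-\nu_{k+1}/\nu_k)d_k^{\rm E}$.

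We have $g_F\ne0$, for otherwise $x_k$ would be optimal. Hence $f(x_{k+1})<f(x_k)$, and step 4 permits $d_k=d$ when the LP radius is small.

*Condition (5.1) can be restored.* If $(x_{k+1})_i=l_i$, the optimality conditions give

$$
\partial_if(x_{k+1})\ge\nu_{k+1}\big((\bar x_k)_i-l_i\big)\ge0 .
$$

They therefore remain valid when the $i$th entry of the center is replaced by $l_i$. Making this replacement at every active bound defines $\bar x_{k+1}$.

*The number of iterations.* Label iteration $k$ by the pair $(\bar x_k,\mathcal W)$. A variable with one bound has at most three states. It is in $\mathcal W$, or free with its center at the bound, or free with its original center. A variable with two bounds has at most five states. There are thus at most $3^m$ labels.

If $\nu_{k+1}>0$, its minimality makes it one of the at most $mn$ roots associated with the label. The sequence $\nu_k$ is strictly decreasing, so at most $mn3^m$ iterations have $\nu_{k+1}>0$. An iteration with $\nu_{k+1}=0$ ends at $x_*$. □

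## 6. Conclusions and perspectives

Under P1–P3, the linear phase of SLQP identifies the active set in finitely many iterations. On a convex QP with one constraint, the wait can be proportional to the condition number for every polyhedral trust region. For the box, the geometry of the constraint decides whether better radii can help. Problem (1.2) takes $\Omega(n\kappa)$ iterations under the usual ratio test and the conditions of Theorem 4.3, but at most three when the radii are free. The second trust region was introduced in [4] as a safeguard for the quadratic model, and it can thus be useful even when that model is exact and convex.

The lower bounds have three limitations.

- They use extreme LP solutions. This matters only when the LP has ties, as it does in (1.2) when a stiff variable is exactly zero.
- Theorem 5.2(ii) needs feasible iterates. At a slightly infeasible point with large $\sigma$, the radius at which the box first touches the hyperplane gives the right working set.
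- For inexact searches, Theorem 4.3 requires a penalty parameter that may grow with $n\kappa$.

We have not shown that the exponential dependence on $m$ in Theorem 5.3 is necessary. We also do not know whether that theorem extends to all systems of mirror constraints, such as the order constraints $x_i\le x_j$.
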